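# Sharp Error Analysis of Bayesian Inverse Problems with Generative Priors at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a Bayesian posterior can be recovered when its prior is a generative model trained on $N$ samples. For Lipschitz generators with latent dimension $k\ge3$, and $m$ observations with Gaussian noise of level $\sigma$, we find the minimax rate of the data-averaged Wasserstein-1 error jointly in $N$, $\sigma$ and the entropy of the generator class. The bounds match up to constants, except for a logarithm when $m=k-2$, and the parameter space may be infinite dimensional. With no restriction on the entropy and $m\le k-3$, the rate is $N^{-1/k}\vee(N\sigma^m)^{-1/(k-m)}$. The minimum Wasserstein-2 generator studied by Hosseini and Huang cannot attain it: for $k\ge5$ its error can be of order $1\wedge N^{-1/k}/\sigma$, even for a class of two generators that contains the truth. We also find the optimal rate for generators trained without the forward map, and we remove the trimming bias from the fixed-data bound for unbounded priors.

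**Key words.** Bayesian inverse problems, generative priors, Wasserstein distance, minimax rates, small noise

**AMS subject classifications.** 62F15, 62C20, 49Q22

## 1. Introduction

A Bayesian inverse problem (BIP) [1] combines a prior $\mu$ on a parameter space $\mathcal U$ with a likelihood potential $\Phi$. Its solution for data $y$ is the posterior $\nu^y$ given by

$$\frac{d\nu^y}{d\mu}(u)=\frac{e^{-\Phi(u;y)}}{Z(y)},\qquad Z(y)=\mu\big(e^{-\Phi(\cdot;y)}\big), \tag{1.1}$$

where $\mu(f)=\int f\,d\mu$. The standard example is

$$y=F(u)+\sigma\xi,\qquad \xi\sim N(0,I_m), \tag{1.2}$$

with a Lipschitz forward map $F:\mathcal U\to\mathbb R^m$. After rescaling $y$, we may and do assume that $F$ is 1-Lipschitz and $0<\sigma\le1$.

Often $\mu$ is known only through $N$ independent samples, with empirical measure $\mu^N$. One then fits a map $\widehat T$ from a class $\widehat{\mathcal T}$ and uses the pushforward $\widehat\mu=\widehat T\#\eta$ of a reference measure $\eta$ as the prior in (1.1). We write $\widehat\nu^y$ for the resulting posterior.

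Hosseini and Huang [2] analyzed this procedure for $\mathcal U\subseteq\mathbb R^d$, $d>4$, and a uniformly Lipschitz class. Their generator minimizes $\mathcal W_2(T\#\eta^M,\mu^N)$, where $\eta^M$ is an empirical version of $\eta$. For $\mu=T^\dagger\#\eta$, their main result [2, Thms. 3.13 and 3.19] gives, with probability $1-\delta$,

$$\mathcal W_1(\nu^y,\widehat\nu^y)\lesssim C_{\rm stab}(y)\Big(\inf_{T\in\widehat{\mathcal T}}\|T-T^\dagger\|_{L^2(\eta)}+\frac{N^{-1/d}+M^{-1/d}}{\delta}\Big). \tag{1.3}$$

An unbounded prior is first trimmed to a ball of radius $r$, which adds a bias of order $1/r$. For (1.2), the constant $C_{\rm stab}(y)$ contains the factor $\exp(2|y|^2/\sigma^2)$.

The bound (1.3) is a worst-case stability constant times a prior error. Sampling error, however, is not a worst-case perturbation. With a suitable training loss, Bayes' rule amplifies it much less than any stability constant predicts.

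### 1.1. Problem statement and summary of contributions

Throughout, $\mathcal U$ is a closed subset of a separable Banach space. Fix $R\ge1$ and let $\mathcal W_{1,R}$ be the transport distance with cost $\|u-u'\|\wedge R$. It equals $\mathcal W_1$ when ${\rm Diam}(\mathcal U)\le R$. Let $q_y(u)$ be the density of $N(F(u),\sigma^2I_m)$ at $y$, and define the data-averaged posterior error

$$\mathcal E_{F,\sigma}(\mu,\widehat\mu):=\int\mathcal W_{1,R}(\nu^y,\widehat\nu^y)\,\mu(q_y)\,dy .$$

> *How small can this error be made, in terms of the sample size, the noise level and the size of the generator class, and which training rules achieve it?*

Let $k$ be the latent dimension, $p$ the entropy of the class and $a$ its approximation error; see Assumption 3.1. With $\bar p=p\wedge N$ and $\bar m=m\wedge k$, set

$$\rho:=1\wedge\Big(\bar p^{-1/k}\vee(\bar p\sigma^{\bar m})^{-1/((k-m)\vee2)}\Big),\qquad r_{\rm aw}:=\sqrt{\frac{\bar p}{N}}\,\rho,\qquad r_{\rm bl}:=\sqrt{\frac{\bar p}{N}}\Big(1\wedge\frac{\bar p^{-1/k}}{\sigma}\Big). \tag{1.4}$$

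A rule that selects a generator from the class is called *aware* if it may use $F$, and *blind* otherwise. Our contributions are as follows.

(i) An aware rule achieves $\mathcal E_{F,\sigma}\lesssim a/\sigma+r_{\rm aw}$, with an extra logarithm if $m=k-2$. A blind rule achieves $a/\sigma+r_{\rm bl}$ for all $F$ at once. Deviations are sub-Gaussian, and the constants involve neither the evidence, nor $\sigma$, nor $\dim\mathcal U$ (Theorem 3.5). One generator can attain the aware rate for many forward maps and noise levels simultaneously (Corollary 3.6).

(ii) For fixed data and locally Lipschitz likelihoods, we improve (1.3) and remove the trimming bias (Theorems 3.5 and 3.8).

(iii) The terms $r_{\rm aw}$, $r_{\rm bl}$ and $a/\sigma$ are optimal in the worst case over classes with the given $k$ and $p$. The lower bound $r_{\rm aw}$ applies to every estimator of the posterior, generative or not (Theorem 4.2).

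(iv) The change of training loss is necessary. We determine the worst-case error of minimum $\mathcal W_2$ training (Theorem 4.4).

For $a=0$ and $k\ge5$ the results are summarized below. The last column assumes $m\le k-3$ and no bound on the entropy.

| Training rule | Worst-case expected error | Samples needed for error $\epsilon$ |
|---|---|---|
| Minimum $\mathcal W_2$, as in [2] | $1\wedge N^{-1/k}/\sigma$, for every $p$ | $(\sigma\epsilon)^{-k}$ |
| Best blind rule | $r_{\rm bl}$ | $(\sigma\epsilon)^{-k}$ |
| Best aware rule | $r_{\rm aw}$ | $\epsilon^{-k}+\sigma^{-m}\epsilon^{-(k-m)}$ |

In the setting of the last column, aware training has error $N^{-1/k}$ uniformly over $\sigma\ge N^{-1/k}$. At $\sigma=N^{-1/k}$ the other two errors are of order one.

### 1.2. Literature review

**Perturbation theory of BIPs.** Fixed-data stability with respect to the prior is developed in [3, 4, 5]. It underlies [2] and later applications such as [6]. The data-averaged estimate in [2, Rem. 2.4] involves the mean of $\exp(2|y|^2/\sigma^2)$, which is infinite under (1.2). Helin, Marzouk and Rojo-Garcia [7, Thm. 3.5] bound the averaged $\mathcal W_1$ error by a multiple of $\mathcal W_2(\mu,\widehat\mu)$ for sub-Gaussian priors; see also [8]. By Theorem 4.2(iii), the constant in such a bound is at least of order $1/\sigma$. Multiplying it by a prior rate therefore cannot give $r_{\rm aw}$.

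**Error analysis of generative models.** Our training rules keep one discriminator for each pair of candidate generators. This is the device of Yatracos [9], applied to Wasserstein GANs by Chae [10] and by Stéphanovitch, Aamari and Levrard [11]. At $\sigma=1$ our stochastic bound is essentially a finite-class version of the prior estimate in [11]; what is new is the sharp dependence on the observation model. The role of the latent dimension was identified in [12], and dyadic chaining for $\mathcal W_1$ goes back to Dudley [13]. Theorem 4.2 uses Assouad's method [14] with oscillating densities, as is customary for Wasserstein losses [15]. The bias of empirical Wasserstein losses is discussed in [16, 17]. In [17] it is left unclear whether their slow convergence harms the minimizer.

**Reweighting and conditional estimation.** Coste and Goldman [18] obtain the asymptotic Wasserstein cost of importance sampling for a fixed bounded weight. Park, Moon and Kim [19] find minimax rates for Hölder conditional laws learned from joint samples. Here the likelihood is known and may concentrate as $N$ grows, and the prior need not have a density.

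### 1.3. Outline

Section 2 bounds posterior errors by discrepancies between priors. Section 3 constructs the training rules and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2. Posterior perturbations with respect to weak discrepancies

For a family $\mathcal A$ of real functionals on the probability measures on $\mathcal U$, write

$$\mathcal D_{\mathcal A}(\gamma,\gamma')=\sup_{A\in\mathcal A}|A(\gamma)-A(\gamma')| .$$

A bounded function $g$ is identified with the functional $\gamma\mapsto\gamma(g)$.

### 2.1. Perturbation bounds for bounded costs

Let $\mathcal B_\sigma$ be the set of $\sigma^{-1}$-Lipschitz functions $\mathcal U\to[-1,1]$. Let $\mathcal G_{F,\sigma}$ be the set of functions

$$g(u)=\int\psi(u,y)\,q_y(u)\,dy, \tag{2.1}$$

where $\psi$ is Borel, $|\psi|\le R$, and each $\psi(\cdot,y)$ is 1-Lipschitz.

**Proposition 2.1.** *We have $\mathcal G_{F,\sigma}\subset(1+R)\mathcal B_\sigma$, and for all priors $\mu,\widehat\mu$,*

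$$\mathcal E_{F,\sigma}(\mu,\widehat\mu)\le\mathcal D_{\mathcal G_{F,\sigma}}(\mu,\widehat\mu)\le(1+R)\mathcal D_{\mathcal B_\sigma}(\mu,\widehat\mu)\le\frac{1+R}{\sigma}\mathcal W_1(\mu,\widehat\mu). \tag{2.2}$$

*For any potential $\Phi$ and data $y$ such that $e^{-\Phi(\cdot;y)}\in V\mathcal B_\sigma$ for some $V>0$,*

$$\mathcal W_{1,R}(\nu^y,\widehat\nu^y)\le(1+R)\,V Z(y)^{-1}\,\mathcal D_{\mathcal B_\sigma}(\mu,\widehat\mu). \tag{2.3}$$

*Proof.* Pinsker's inequality gives $\int|q_y(u)-q_y(u')|\,dy\le\|u-u'\|/\sigma$. Hence (2.1) is bounded by $R$ and is $(1+R/\sigma)$-Lipschitz. This proves the inclusion and the last two inequalities in (2.2).

By Kantorovich duality and separability, there are countably many 1-Lipschitz functions $\psi_i$ of oscillation at most $R$ such that $\mathcal W_{1,R}(\gamma,\gamma')=\sup_i(\gamma-\gamma')(\psi_i)$ for all $\gamma,\gamma'$. One can take finite minima of the functions $t+\|\cdot-x\|\wedge R$, with $t$ rational and $x$ in a countable dense set.

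Given $\epsilon>0$, let $i(y)$ be the first index that is $\epsilon$-optimal for $(\nu^y,\widehat\nu^y)$. Put $\psi(u,y)=\psi_{i(y)}(u)-\widehat\nu^y(\psi_{i(y)})$. By Fubini's theorem, the associated function (2.1) satisfies $\widehat\mu(g)=0$ and $\mu(g)\ge\mathcal E_{F,\sigma}(\mu,\widehat\mu)-\epsilon$. This proves (2.2).

For (2.3), put $\psi=\psi_i-\widehat\nu^y(\psi_i)$. Then $Z(y)\nu^y(\psi)=(\mu-\widehat\mu)(\psi e^{-\Phi})$, and $\psi e^{-\Phi}\in(1+R)V\mathcal B_\sigma$. ∎

We use the last inequality in (2.2) for the approximation error. The gain in the stochastic error comes from the fact that $\mathcal G_{F,\sigma}$ is much smaller than $(1+R)\mathcal B_\sigma$.

### 2.2. Perturbation bounds for unbounded costs

Let $\mathcal R$ consist of the functionals $\gamma\mapsto\gamma(f^2)^{1/2}$ with $f\in\mathcal B_1$. Minkowski's inequality gives $\mathcal D_{\mathcal R}\le\mathcal W_2$.

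Fix $y$. Let $V_n$ bound both $e^{-\Phi(\cdot;y)}$ and its Lipschitz constant on $\{\|u\|\le2^{n+1}\}$, and set

$$\Sigma(\gamma):=V_0+\sum_{n\ge1}2^nV_n\,\gamma(\|u\|>2^{n-1})^{1/2}.$$

If $V_n=O(2^{\beta n})$, a finite moment of any order above $2+2\beta$ makes $\Sigma(\gamma)$ finite. For (1.2) one can take $\beta=0$.

**Proposition 2.2.** *Suppose $\Sigma(\mu)+\Sigma(\widehat\mu)\le\Sigma<\infty$ and $\mathcal D_{\mathcal R}(\mu,\widehat\mu)\le Z(y)/(48\Sigma)$. Then*

$$\mathcal W_1(\nu^y,\widehat\nu^y)\le\frac{48\,\Sigma\,(1+\nu^y(\|\cdot\|))}{Z(y)}\,\mathcal D_{\mathcal R}(\mu,\widehat\mu).$$

*Proof.* Define cutoffs as follows. Put $\chi_0=1$ on $\{\|u\|\le1\}$. On $\{2^n\le\|u\|\le2^{n+1}\}$, let $\chi_n$ and $\chi_{n+1}$ be the cosine and sine of $\frac\pi2(2^{-n}\|u\|-1)$. All other values are zero. Each $\chi_n$ is $\frac\pi2$-Lipschitz, and $\sum_n\chi_n^2=1$.

Let $\psi$ be 1-Lipschitz with $|\psi(u)|\le b+\|u\|$, where $b\ge1$. On the ball of radius $2^{n+1}$, both $|\psi e^{-\Phi}|$ and the Lipschitz constant of $\psi e^{-\Phi}$ are at most $4b2^nV_n$. By Lipschitz extension and clipping, $\psi e^{-\Phi}=4b2^nV_ng_n$ there for some $g_n\in\mathcal B_1$.

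The functions $f_\pm=\chi_n(1\pm g_n)/2$ lie in $3\mathcal B_1$ and satisfy $0\le f_\pm\le\chi_n$ and $f_+^2-f_-^2=g_n\chi_n^2$. Factoring each difference $\mu(f_\pm^2)-\widehat\mu(f_\pm^2)$ gives

$$|(\mu-\widehat\mu)(g_n\chi_n^2)|\le6\big(\mu(\chi_n^2)^{1/2}+\widehat\mu(\chi_n^2)^{1/2}\big)\mathcal D_{\mathcal R}(\mu,\widehat\mu).$$

Summing over $n$ yields $|(\mu-\widehat\mu)(\psi e^{-\Phi})|\le24b\Sigma\,\mathcal D_{\mathcal R}(\mu,\widehat\mu)$.

The choice $\psi=1$ shows that $\widehat\mu(e^{-\Phi})\ge Z(y)/2$. Now take any 1-Lipschitz $\psi$ with $\nu^y(\psi)=0$, for which $b=1+\nu^y(\|\cdot\|)$ is admissible, and divide by $\widehat\mu(e^{-\Phi})$. ∎

## 3. Error analysis of BIPs with generative priors

We first control the learned prior in the discrepancies of Section 2 and then pass to posteriors.

**Assumption 3.1.**

(a) The measure $\eta$ is carried by a Borel set $\mathcal Z\subseteq\mathbb R^k$, $k\ge3$. The class $\widehat{\mathcal T}$ consists of $\ell$-Lipschitz maps $\mathcal Z\to\mathcal U$. It has an $\varepsilon$-net $T_1,\dots,T_n\in\widehat{\mathcal T}$ in $L^2(\eta)$ with $\log n\le p$, where $p\ge1$ and $\varepsilon\ge0$.

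(b) $\Gamma(\eta):=\sum_Q\eta(Q)^{1/2}<\infty$, where $Q$ runs over the unit cubes of the integer lattice.

Put $\mu_i=T_i\#\eta$ and

$$a:=\min_i\mathcal W_2(\mu_i,\mu),$$

and let $\mu_\star=T_\star\#\eta$ attain the minimum. The true prior $\mu$ is arbitrary. If $\mu=T^\dagger\#\eta$, then $a\le\inf_{T\in\widehat{\mathcal T}}\|T-T^\dagger\|_{L^2(\eta)}+\varepsilon$. In this section $C$ depends only on $k,\ell,R$ and $\Gamma(\eta)$.

*Remark 3.2.* For bounded $\mathcal U\subset\mathbb R^d$, every uniformly Lipschitz class has finite nets, by the Arzelà–Ascoli theorem. The rates (1.4) depend only on $p\wedge N$, so one may take $\varepsilon$ arbitrarily small and $\bar p=N$. No complexity assumption is then needed. By Cauchy–Schwarz, (b) holds if $\eta$ has a moment of order above $k$. This is more than [2] asks of $\eta$, but it covers uniform and Gaussian references, and Theorem 3.8 does not use it. ◇

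### 3.1. Prior bounds

Let $\mathcal A$ be one of $\mathcal G_{F,\sigma}$, $\mathcal B_\sigma$ or $\mathcal R$. Before seeing the sample, choose for each pair $i,j$ a functional $A_{ij}\in\mathcal A$ with

$$|A_{ij}(\mu_i)-A_{ij}(\mu_j)|\ge\tfrac12\mathcal D_{\mathcal A}(\mu_i,\mu_j).$$

Let $\mathcal A_0=\{A_{ij}\}$, so that $|\mathcal A_0|\le e^{2p}$. The prior *trained with $\mathcal A$* is

$$\widehat\mu=\mu_{\hat\imath},\qquad \hat\imath\in\arg\min_i\mathcal D_{\mathcal A_0}(\mu_i,\mu^N). \tag{3.1}$$

We use the exact reference here and treat $\eta^M$ in Remark 3.9. The first lemma is the argument of [9].

**Lemma 3.3.** $\mathcal D_{\mathcal A}(\mu,\widehat\mu)\le\mathcal D_{\mathcal A}(\mu,\mu_\star)+4\mathcal D_{\mathcal A_0}(\mu_\star,\mu^N)$.

*Proof.* For every $i$, the choice of $\mathcal A_0$ gives

$$\mathcal D_{\mathcal A}(\mu,\mu_i)\le\mathcal D_{\mathcal A}(\mu,\mu_\star)+2\mathcal D_{\mathcal A_0}(\mu_\star,\mu^N)+2\mathcal D_{\mathcal A_0}(\mu_i,\mu^N). \tag{3.2}$$

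Take $i=\hat\imath$ and use minimality. ∎

We need two standard facts [20].

- For $n$ functions bounded by $b$ in absolute value, $\mathbb E\max_g|(\gamma^N-\gamma)(g)|\le b\sqrt{2\log(2n)/N}$.
- If a function $G$ of $N$ independent variables changes by at most $b/N$ when one variable changes, then $\mathbb P(G-\mathbb EG\ge t)\le e^{-2Nt^2/b^2}$ (McDiarmid's inequality).

The next lemma is the main estimate. Its proof discretizes the test function $\psi$ but leaves the likelihood exact, because discretizing the likelihood would cost a factor $1/\sigma$. Set $\lambda=1+\log\bar p$ if $m=k-2$, and $\lambda=1$ otherwise.

**Lemma 3.4.** *Let $T:\mathcal Z\to\mathcal U$ be $\ell$-Lipschitz, and let $\mathcal A_0\subset\mathcal G_{F,\sigma}$ have at most $e^{2p}$ elements. Then*

$$\mathbb E\max_{g\in\mathcal A_0}|(\eta^N-\eta)(g\circ T)|\le C\lambda r_{\rm aw}.$$

*If instead $\mathcal A_0\subset\mathcal B_\sigma$, the left side is at most $Cr_{\rm bl}$.*

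*Proof.* If $\rho=1$, the first claim follows from the maximal inequality and $|g|\le R$. Otherwise put $h_j=2^{-j}$ and choose $J\ge0$ with $\rho\le h_J<2\rho$.

*Step 1: decomposition.* Let $\mathcal Q_j$ be the partition of $\mathcal Z$ by dyadic cubes of side $h_j$. Pick a point $z_Q$ in each nonempty cell. For $g$ as in (2.1), define $g_{-1}=0$ and

$$g_j(z)=\int\psi(Tz_Q,y)\,q_y(Tz)\,dy,\qquad z\in Q\in\mathcal Q_j .$$

Then $|g\circ T-g_J|\le\ell\sqrt k\,h_J$. The maximal inequality, or the trivial bound when $p>N$, gives

$$\mathbb E\max_{g\in\mathcal A_0}|(\eta^N-\eta)(g\circ T-g_J)|\le C\rho\sqrt{\bar p/N}. \tag{3.3}$$

On $Q\in\mathcal Q_j$ we have $(g_j-g_{j-1})(z)=\int c_Q(y)q_y(Tz)\,dy$ with $|c_Q|\le Ch_j$. Therefore, simultaneously for all $g$,

$$|(\eta^N-\eta)(g_j-g_{j-1})|\le Ch_jY_j,\qquad Y_j:=\sum_{Q\in\mathcal Q_j}\int\big|(\eta^N-\eta)(\mathbf 1_Q\,q_y\circ T)\big|\,dy. \tag{3.4}$$

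*Step 2: one scale.* Split each $Q\in\mathcal Q_j$ into at most $C(1+h_j/\sigma)^{\bar m}$ Borel pieces $P$ with ${\rm Diam}\,F(T(P))\le\sigma$. If $m\le k$, do this by partitioning $F(T(Q))\subset\mathbb R^m$, which has diameter at most $\ell\sqrt k\,h_j$. If $m>k$, subdivide $Q$ itself.

Fix $z_P\in P$ and put $q_y^P=q_y(Tz_P)$. Recall that $\int q_y(u)^2/q_y(u')\,dy=\exp(|F(u)-F(u')|^2/\sigma^2)$. Bounding the mean deviation by the standard deviation and applying Cauchy–Schwarz in $y$, we obtain

$$\begin{aligned}\mathbb E\int\big|(\eta^N-\eta)(\mathbf 1_P\,q_y\circ T)\big|\,dy&\le N^{-1/2}\int\eta\big(\mathbf 1_P\,(q_y\circ T)^2\big)^{1/2}dy\\&\le N^{-1/2}\Big(\int_P\int\frac{q_y(Tz)^2}{q_y^P}\,dy\,\eta(dz)\Big)^{1/2}\le\sqrt{\frac{e\,\eta(P)}{N}}.\end{aligned}$$

Each unit cube contains at most $Ch_j^{-k}(1+h_j/\sigma)^{\bar m}$ pieces. Cauchy–Schwarz within each unit cube therefore gives

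$$h_j\,\mathbb EY_j\le C\,\Gamma(\eta)\,N^{-1/2}\Big(h_j^{1-k/2}+\sigma^{-\bar m/2}h_j^{1-(k-\bar m)/2}\Big). \tag{3.5}$$

*Step 3: summation over $0\le j\le J$.* Since $k\ge3$ and $\rho\ge\bar p^{-1/k}$, the first term in parentheses sums to at most $C\rho^{1-k/2}\le C\rho\sqrt{\bar p}$. The second term sums to at most

- $C\sigma^{-\bar m/2}\rho^{1-(k-\bar m)/2}$ if $k-\bar m\ge3$;
- $(J+1)\sigma^{-\bar m/2}$ if $k-\bar m=2$;
- $C\sigma^{-\bar m/2}$ if $k-\bar m\le1$.

By (1.4), $\rho^{-((k-m)\vee2)}\le\bar p\sigma^{\bar m}$ and $J\le\log_2\bar p$. So each case is at most $C\lambda\rho\sqrt{\bar p}$. Together with (3.3) and (3.4), this proves the first claim.

Finally, if $g\in\mathcal B_\sigma$, then $\sigma g\in\mathcal G_{0,1}$, the class for the zero map into $\mathbb R^k$ at noise level one. The first claim then gives the bound $C\sigma^{-1}\sqrt{\bar p/N}\,\bar p^{-1/k}$. The maximal inequality gives $C\sqrt{\bar p/N}$. The smaller of the two is $Cr_{\rm bl}$. ∎

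### 3.2. Posterior bounds

#### 3.2.1. Bounded support or bounded cost

**Theorem 3.5.** *Let Assumption 3.1 hold and let $\delta\in(0,1)$.*

*(i) Let $\widehat\mu$ be trained with $\mathcal G_{F,\sigma}$. With probability at least $1-\delta$,*

$$\mathcal E_{F,\sigma}(\mu,\widehat\mu)\le C\Big(\frac a\sigma+\lambda r_{\rm aw}+\sqrt{\frac{\log(1/\delta)}N}\Big).$$

*(ii) Let $\widehat\mu$ be trained with $\mathcal B_\sigma$, and put $\Delta=a/\sigma+r_{\rm bl}+\sqrt{\log(1/\delta)/N}$. With probability at least $1-\delta$, we have $\mathcal E_{F,\sigma}(\mu,\widehat\mu)\le C\Delta$ for all $m$ and all 1-Lipschitz $F$. On the same event,*

$$\mathcal W_{1,R}(\nu^y,\widehat\nu^y)\le CVZ(y)^{-1}\Delta$$

*for every potential and every $y$ with $e^{-\Phi(\cdot;y)}\in V\mathcal B_\sigma$.*

*The bounds on $\mathcal E_{F,\sigma}$ also hold in expectation, without the term containing $\delta$.*

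*Proof.* In both cases the elements of $\mathcal A$ are bounded by $R$ and are $(1+R)/\sigma$-Lipschitz. Hence $\mathcal D_{\mathcal A}(\mu,\mu_\star)\le(1+R)a/\sigma$.

Draw independent pairs $(X_i,X_i')$ from an optimal coupling of $\mu$ and $\mu_\star$. Replacing the $X_i$ by the $X_i'$ changes $\mathcal D_{\mathcal A_0}(\mu_\star,\mu^N)$ by at most $\frac{1+R}{\sigma N}\sum_i\|X_i-X_i'\|$. The empirical measure of the $X_i'$ has the law of $T_\star\#\eta^N$. So Lemma 3.4 gives

$$\mathbb E\,\mathcal D_{\mathcal A_0}(\mu_\star,\mu^N)\le C(a/\sigma+r),$$

with $r=\lambda r_{\rm aw}$ in (i) and $r=r_{\rm bl}$ in (ii). By McDiarmid's inequality, with probability at least $1-\delta$,

$$\mathcal D_{\mathcal A_0}(\mu_\star,\mu^N)\le C_0\Big(a/\sigma+r+\sqrt{\log(1/\delta)/N}\Big), \tag{3.6}$$

where $C_0$ has the same dependencies as $C$. Now apply Lemma 3.3 and Proposition 2.1. ∎

Aware training need not be repeated for each experiment.

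**Corollary 3.6.** *Let $(F_s,\sigma_s)$, $s\ge1$, be any sequence of models (1.2), and let $r_s$ be the corresponding values of $\lambda r_{\rm aw}$. Given $\delta$, there is one trained prior $\widehat\mu\in\{\mu_i\}$ such that, with probability at least $1-\delta$,*

$$\mathcal E_{F_s,\sigma_s}(\mu,\widehat\mu)\le C\Big(\frac a{\sigma_s}+r_s+\sqrt{\frac{\log(2s^2/\delta)}N}\Big)\quad\text{for all }s .$$

*Proof.* Let $\mathcal D_s$ be the discrepancy $\mathcal D_{\mathcal A_0}$ built from $\mathcal G_{F_s,\sigma_s}$, and put $t_s=C_0\big(r_s+\sqrt{\log(2s^2/\delta)/N}\big)$. Choose $\hat\imath$ to minimize $\sup_s\sigma_s(\mathcal D_s(\mu_i,\mu^N)-t_s)$.

By (3.6) and a union bound, with probability at least $1-\delta$ this objective is at most $C_0a$ at $\mu_\star$, and hence at $\widehat\mu$. Then $\mathcal D_s(\mu_\star,\mu^N)$ and $\mathcal D_s(\widehat\mu,\mu^N)$ are both at most $C_0a/\sigma_s+t_s$ for all $s$. Conclude by (3.2) and (2.2). ∎

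*Remark 3.7.* The likelihood hypotheses of [2, Thm. 3.13] make $e^{-\Phi(\cdot;y)}$ bounded and Lipschitz. So Theorem 3.5(ii) applies to those likelihoods with $\sigma=1$. It replaces $N^{-1/d}/\delta$ in (1.3) by

$$\bar p^{\,1/2-1/k}N^{-1/2}+\sqrt{\log(1/\delta)/N},$$

and the first term never exceeds $N^{-1/k}$. ◇

#### 3.2.2. The unbounded support case

For fixed data we can control the full distance $\mathcal W_1$ without trimming the prior.

**Theorem 3.8.** *Let Assumption 3.1(a) hold, let $\widehat\mu$ be trained with $\mathcal R$, and put*

$$\Delta=5a+4\min\Big\{\sqrt{\frac{2p+\log(2/\delta)}N},\ \mathcal W_2(\mu,\mu^N)\Big\}.$$

*With probability at least $1-\delta$, the following holds for all $\Phi$ and $y$. If $\Sigma:=\Sigma(\mu)+\max_i\Sigma(\mu_i)$ is finite and $\Delta\le Z(y)/(48\Sigma)$, then*

$$\mathcal W_1(\nu^y,\widehat\nu^y)\le48\,\Sigma\,\big(1+\nu^y(\|\cdot\|)\big)Z(y)^{-1}\Delta .$$

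*Proof.* Let $\bar X$ be the mean of $N$ i.i.d. variables in $[0,1]$ with expectation $x_0$. By [21, Thm. 1], the upper tail at $x>x_0$ and the lower tail at $x<x_0$ are at most $e^{-N{\rm kl}(x,x_0)}$, where ${\rm kl}$ is the Bernoulli relative entropy. Relative entropy dominates squared Hellinger distance, so ${\rm kl}(x,x_0)\ge(\sqrt x-\sqrt{x_0})^2$. This gives the Okamoto-type bound

$$\mathbb P\big(|\mu^N(f^2)^{1/2}-\mu(f^2)^{1/2}|>t\big)\le2e^{-Nt^2},\qquad f\in\mathcal B_1. \tag{3.7}$$

By a union bound and $\mathcal D_{\mathcal R}\le\mathcal W_2$, with probability at least $1-\delta$ the quantity $\mathcal D_{\mathcal A_0}(\mu,\mu^N)$ is at most the minimum in the statement. Lemma 3.3 and the triangle inequality then give $\mathcal D_{\mathcal R}(\mu,\widehat\mu)\le\Delta$. Apply Proposition 2.2. ∎

*Remark 3.9.* Suppose the objective in (3.1) uses $T_i\#\eta^M$ in place of $\mu_i$. It then changes by at most $\kappa_M=\max_i\mathcal D_{\mathcal A_0}(\mu_i,T_i\#\eta^M)$, and (3.2) shows that Lemma 3.3 holds with the extra term $4\kappa_M$. Apply Hoeffding's inequality or (3.7) to the at most $e^{3p}$ pairs of a generator and a functional, and use the Lipschitz bounds. With probability at least $1-\delta$,

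$$\kappa_M\le C\min\Big\{\sqrt{(p+\log(1/\delta))/M},\ \mathcal W_2(\eta,\eta^M)/\sigma\Big\},$$

with $\sigma=1$ in the case of $\mathcal R$. ◇

## 4. Lower bounds

In this section $\mathcal U=\mathcal Z=[0,1]^k$, $\eta$ is uniform, and $R=\sqrt k$, so that $\mathcal W_{1,R}=\mathcal W_1$. Constants $c,C>0$ depend only on $k$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. We will use that

$$\varphi_\sigma(y-v)\asymp\sigma^{-1},\qquad \partial_v\varphi_\sigma(y-v)\asymp\sigma^{-2}\qquad\text{for } y\in[2\sigma,3\sigma],\ |v|\le\sigma, \tag{4.1}$$

with absolute positive constants.

### 4.1. Minimax bounds

An *estimator* is any Markov kernel $y\mapsto\widetilde\nu^y$ computed from the sample. Its *risk* at $\mu$ is $\mathbb E\int\mathcal W_1(\nu^y,\widetilde\nu^y)\mu(q_y)\,dy$.

Given integers $n_1\ge\dots\ge n_k\ge1$, divide the cube into $K=\prod_in_i$ boxes with sides $1/n_i$. Let the sets $\Lambda_j$ be disjoint, each a box or a union of two boxes. Unless stated otherwise, they are the $K$ individual boxes. For signs $\omega_j=\pm1$ and $0<\tau\le1/(8\sqrt k)$, put

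$$\phi_j(u)=\mathbf 1_{\Lambda_j}(u)\prod_{i=1}^k\sin(2\pi n_iu_i),\qquad \mu_\omega(du)=\Big(1+\tau\sum_j\omega_j\phi_j(u)\Big)du .$$

**Lemma 4.1.**

*(a) We have $\mu_\omega=T_\omega\#\eta$ for a 2-Lipschitz map with $|T_\omega-{\rm id}|\le\tau/(\pi n_1)$.*

*(b) Let $K\le N$ and $\tau=\sqrt{K/N}/(8\sqrt k)$. If $\omega,\omega'$ differ in one sign, then ${\rm TV}(\mu_\omega^{\otimes N},\mu_{\omega'}^{\otimes N})\le1/2$.*

*(c) Suppose in addition that $F\#\mu_\omega$ does not depend on $\omega$. Let $\psi_j(u,y)$ be bounded Borel functions such that every signed sum $\sum_j\pm\psi_j(\cdot,y)$ is 1-Lipschitz. Then every estimator has, at some $\mu_\omega$, risk at least*

$$\frac\tau2\sum_jI_j,\qquad I_j:=\iint\psi_j(u,y)\,q_y(u)\,\phi_j(u)\,du\,dy .$$

*For estimators that ignore the sample, the conditions in (b) are not needed.*

*Proof.* (a) Let $S(u)=u+\tau e_1\int_0^{u_1}\sum_j\omega_j\phi_j(t,u_2,\dots,u_k)\,dt$. The map $S-{\rm id}$ vanishes on the box boundaries and is bounded by $\tau/(\pi n_1)$. Its partial derivatives are at most $2\tau n_i/n_1\le2\tau$ in size, so it is $\frac12$-Lipschitz. Thus $S$ is a bijection of the cube whose Jacobian is the density of $\mu_\omega$. Take $T_\omega=S^{-1}$.

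(b) The densities are at least $1/2$, so $\chi^2(\mu_\omega,\mu_{\omega'})\le8\tau^2\int\phi_j^2\le16\tau^2/K\le1/(4N)$. Bound relative entropy by $\chi^2$, tensorize, and use Pinsker's inequality.

(c) The law $\upsilon$ of $y$ does not depend on $\omega$. Put $\vartheta_j(\omega)=\int\nu_\omega^y(\psi_j(\cdot,y))\,\upsilon(dy)$, and define $\widetilde\vartheta_j$ likewise from $\widetilde\nu$. By duality, the risk at $\mu_\omega$ is at least $\sum_j\mathbb E_\omega|\vartheta_j(\omega)-\widetilde\vartheta_j|$.

Flipping $\omega_j$ changes $\vartheta_j$ by $\pm2\tau I_j$. By (b), the $j$th terms for these two sign vectors add up to at least $\tau|I_j|$. If $\widetilde\vartheta_j$ is deterministic, the triangle inequality gives the same conclusion. Average over $\omega$. ∎

**Theorem 4.2.** *Let $k\ge3$, $m\ge1$, $0<\sigma\le1$ and $1\le p\le N$.*

*(i) There are a 1-Lipschitz map $F$ and a class of at most $e^p$ 2-Lipschitz generators such that every estimator has risk at least $c\,r_{\rm aw}$ at some prior generated by the class. For $m<k$ one can take $F(u)=(u_1,\dots,u_m)$.*

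*(ii) There is a class of at most $e^p$ 2-Lipschitz generators with the following property. For every blind rule, some prior $\mu$ generated by the class and some 1-Lipschitz $F$ satisfy $\mathbb E\,\mathcal E_{F,\sigma}(\mu,\widehat\mu)\ge c\,r_{\rm bl}$.*

*(iii) For each $\alpha>0$ there is a prior $\mu$ with $\mathcal W_2(\mu,\eta)\le\alpha$ and $\mathcal E_{F,\sigma}(\mu,\eta)\ge c(1\wedge\alpha/\sigma)$, where $F(u)=u_1$. Thus the term $a/\sigma$ is necessary already for the class $\{{\rm id}\}$.*

*Proof.* In (i) and (ii) the class is $\{T_\omega\}$, with $K\le p$ and $\tau$ as in Lemma 4.1(b). Appending zero coordinates to $F$ does not change the posterior.

*(i)* It suffices to obtain separately the two terms $\sqrt{p/N}\,p^{-1/k}$ and $\sqrt{p/N}\,\big(1\wedge(p\sigma^{\bar m})^{-1/((k-m)\vee2)}\big)$. If $F$ does not depend on $u_k$, then $F\#\mu_\omega$ does not depend on $\omega$, because each $\phi_j$ integrates to zero in $u_k$.

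*The first term.* Take any such $F$, all $n_i=n=\lfloor p^{1/k}\rfloor$, and $\psi_j(u,y)=\phi_j(u)/(2\pi\sqrt k\,n)$. Then $I_j\ge c/(nK)$, and the risk is at least $c\tau/n\ge c\sqrt{p/N}\,p^{-1/k}$.

*The second term for $m<k$.* Let $s=\mathbf 1_{[0,1]}\sin(2\pi\,\cdot)$. For $n\sigma\le4$, Plancherel's identity gives

$$H(n):=\iint s(nt)s(nt')\varphi_\sigma(t-t')\,dt\,dt'=\frac1{2\pi n}\int|\hat s(\xi)|^2e^{-n^2\sigma^2\xi^2/2}d\xi\ge\frac cn .$$

Let $F$ be the projection onto the first $m$ coordinates. Take $n_1=\dots=n_m=n\le1/\sigma$ and $n_{m+1}=\dots=n_k=n'\le n$, and set

$$\psi_j(u,y)=\frac{\phi_j(y,u_{m+1},\dots,u_k)}{2\pi\sqrt k\,n'}.$$

Then $I_j=H(n)^m(2n')^{m-k}/(2\pi\sqrt k\,n')\ge c/(n'K)$. Hence

$$\text{risk}\ge c\tau/n'. \tag{4.2}$$

If $k-m\le2$ or $p\le\sigma^{-m}$, choose $n'=1$ and $n=\lfloor\sigma^{-1}\wedge p^{1/m}\rfloor$. Then (4.2) gives $c\sqrt{(p\wedge\sigma^{-m})/N}$, as required.

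If $k-m\ge3$ and $\sigma^{-m}<p\le\sigma^{-k}$, choose $n=\lfloor1/\sigma\rfloor$ and $n'=\lfloor(p\sigma^m)^{1/(k-m)}\rfloor$. Then $2^{-k}p\le K\le p$, and (4.2) gives $c\sqrt{p/N}\,(p\sigma^m)^{-1/(k-m)}$.

If $k-m\ge3$ and $p>\sigma^{-k}$, the first term is the larger one.

*The second term for $m\ge k$.* If $p<4^k$, the first term suffices. Otherwise take all $n_i=n=4\lfloor\sigma^{-1}\wedge(p^{1/k}/4)\rfloor$ and

$$F(u)=\big(u_1,\dots,u_{k-1},\,u_k\vee(1-u_k)\big).$$

For each box $Q_j\subset\{u_k\ge3/4\}$, let $\Lambda_j$ be its union with its image under $u_k\mapsto1-u_k$. The function $\phi_j$ is odd under this reflection and $F$ is even, so $F\#\mu_\omega$ does not depend on $\omega$.

Let $\psi_j(u,y)$ be the product of $(\mathbf 1_{Q_j}\phi_j)(y)$ and $u_k-\frac12$ clipped to $[-\frac14,\frac14]$. Then $I_j=H(n)^k/2\ge c/K$ for each of the $K/4$ indices. The risk is at least $c\tau\ge c\sqrt{(p\wedge\sigma^{-k})/N}$, as required.

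*(ii)* If $p<2^k$, then $r_{\rm bl}\le CN^{-1/2}\le Cr_{\rm aw}$, and (i) applies. Otherwise take all $n_i=n=2\lfloor p^{1/k}/2\rfloor$.

Let $x_j+\frac12$ be the first coordinate of the center of $\Lambda_j$, and let $\epsilon_j={\rm sign}(x_j)$. Since $n$ is even, $\sum_jx_j=\sum_j\epsilon_j=0$ and $\sum_j|x_j|=K/4$. Pair the prior $\mu_\omega$ with the 1-Lipschitz scalar map

$$F_\omega=\beta\sum_j\epsilon_j\omega_j\phi_j,\qquad\beta=\sigma\wedge(2\pi\sqrt k\,n)^{-1}.$$

Let $\Xi$ have the law of $\phi_j(u)$ for $u$ uniform on $\Lambda_j$. This law is symmetric and does not depend on $j$. Put

$$\alpha_0(y)=\mathbb E\,\varphi_\sigma(y-\beta\Xi),\qquad\alpha_1(y)=\mathbb E\,[\Xi\,\varphi_\sigma(y-\beta\Xi)].$$

Then $|\alpha_1|\le\alpha_0$. Since $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^2=2^{-k}$, (4.1) gives $\int|\alpha_1|\,dy\ge c\beta/\sigma$.

With forward map $F_\omega$ and any prior $\mu_{\omega'}$,

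$$\mu_{\omega'}(\mathbf 1_{\Lambda_j}q_y)=K^{-1}(\alpha_0+\tau\epsilon_j\omega_j\omega_j'\alpha_1).$$

Reflecting both $u_1$ and $u_2$ through the center of $\Lambda_j$ preserves $\phi_j$. So the posterior mean of $u_1-\frac12$, conditional on $\Lambda_j$, is $x_j$. It follows that

$$\nu^y_{\omega'}(u_1-\tfrac12)=\frac{\tau\alpha_1s_1}{\alpha_0+\tau\alpha_1s_0},\qquad s_1=\frac1K\sum_j|x_j|\omega_j\omega_j',\quad s_0=\frac1K\sum_j\epsilon_j\omega_j\omega_j' .$$

For $\omega'=\omega$ we have $s_1=\frac14$ and $s_0=0$, and the density of $y$ is $\alpha_0$. Using $|s_1|\le\frac14$, $|s_0|\le1$ and $\tau\le\frac18$, we obtain

$$\mathcal E_{F_\omega,\sigma}(\mu_\omega,\mu_{\omega'})\ge\tau\int|\alpha_1|\,\Big|\frac14-\frac{s_1}{1+\tau s_0\alpha_1/\alpha_0}\Big|\,dy\ge\tau\Big(\frac3{16}-s_1\Big)\int|\alpha_1|\,dy .$$

Now let $\omega$ be uniform and let $\omega'$ be the output of the rule. The rule does not see $F_\omega$, so Lemma 4.1(b) gives $\mathbb E\,\omega_j\omega_j'\le\frac12$. Hence $\mathbb Es_1\le\frac18$, and the average risk is at least $c\tau\beta/\sigma\ge c\,r_{\rm bl}$.

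*(iii)* Use (4.2) for the fixed estimator given by the prior $\eta$, with $m=1$, $n=\lfloor1/\sigma\rfloor$, $n'=1$ and $\tau=(1\wedge\alpha/\sigma)/(8\sqrt k)$. Lemma 4.1(a) gives $\mathcal W_2(\mu_\omega,\eta)\le\tau\sigma\le\alpha$. ∎

*Remark 4.3.* Part (ii) concerns rules that return a member of the class, and this restriction matters. When $\bar p=N$, the proof of Lemma 3.4 does not use the finiteness of $\mathcal A_0$. So, by (2.2), the empirical prior $\mu^N$ attains the aware rate for $\bar p=N$ without using $F$. It is not a member of the class, and it gains nothing from small $p$. ◇

### 4.2. The minimum Wasserstein-2 generator

Let $k\ge5$, and suppose the class generates $\mu$. The minimizer of $\mathcal W_2(T\#\eta,\mu^N)$ satisfies $\mathcal W_2(\mu,\widehat\mu)\le2\mathcal W_2(\mu,\mu^N)$, and $\mathbb E\,\mathcal W_2(\mu,\mu^N)\le CN^{-1/k}$ by [22, Thm. 1]. By (2.2), its expected posterior error is at most $C(1\wedge N^{-1/k}/\sigma)$. This cannot be improved, however small the class.

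**Theorem 4.4.** *Let $k\ge5$, $N\ge C$ and $0<\sigma\le1$. There are $C$-Lipschitz maps $T_0,T_1$ of the cube into itself and a 1-Lipschitz scalar map $F$ with the following properties. With $\mu_i=T_i\#\eta$ and true prior $\mu=\mu_0$,*

$$\mathbb P\big(\mathcal W_2(\mu_1,\mu^N)<\mathcal W_2(\mu_0,\mu^N)\big)\ge1-e^{-cN^{1-4/k}},\qquad\mathcal E_{F,\sigma}(\mu_0,\mu_1)\ge c\Big(1\wedge\frac{N^{-1/k}}\sigma\Big).$$

For the same class $\{T_0,T_1\}$, both rules of Theorem 3.5 have expected error at most $C/\sqrt N$, uniformly in $\sigma$.

*Proof.* We place the prior on thin slabs and show that the empirical $\mathcal W_2$ loss prefers thinner ones.

Let $B\ge4$ be a constant to be fixed in Step 2, and assume $N\ge B^{k-1}$. Put $n=\lceil(NB^{1-k})^{1/k}\rceil$, $b=1/n$ and $\theta=b/B$. Then

$$N\le n\theta^{1-k}\le2^kN. \tag{4.3}$$

Divide $[0,1]$ into $n$ intervals of length $b$. Let $\bar u$ be the midpoint of the interval containing $u_1$, and put $w(u)=u_1-\bar u$. Let $\gamma$ be uniform on the $n$ slabs $\{|w|\le\theta\}$, where it has density $1/(2n\theta)$.

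*Step 1: the empirical transport cost.* For probability measures on the cube, [22, Lem. 5] gives

$$\mathcal W_2^2(\gamma,\gamma')\le C\sum_{h=2^{-j}}h^2\sum_Q|\gamma(Q)-\gamma'(Q)|,$$

where $Q$ runs over the dyadic cubes of side $h$. For $\gamma'=\gamma^N$, the inner sum has mean at most $2\wedge\sqrt{K_h/N}$, where $K_h$ counts the cubes of positive mass.

- The scales $h<\theta$ contribute at most $C\theta^2$ in total.
- For $\theta\le h\le b$ we have $K_h\le4nh^{1-k}$. By (4.3), each such scale contributes at most $Ch^2(\theta/h)^{(k-1)/2}\le C\theta^2$.
- For $h>b$ we have $K_h\le h^{-k}$. These terms decay geometrically and total at most $Cb^{2-k/2}N^{-1/2}\le C\theta^2$.

Therefore $\mathbb E\,\mathcal W_2^2(\gamma,\gamma^N)\le A\theta^2$, where $A=C\log B\ge1$ and $C$ does not depend on $B$.

*Step 2: thinning lowers the cost.* Given the sample, draw $(X,X')$ from the optimal coupling of $\gamma$ and $\gamma^N$. Unconditionally, $X$ and $X'$ both have law $\gamma$, and $X$ is independent of the sample.

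By Markov's inequality, $|X-X'|\le2\sqrt A\,\theta$ with probability at least $3/4$. If $B>2\sqrt A+2$, this forces $X$ and $X'$ into the same slab.

Put $t=\frac14(4\sqrt A)^{1-k}$. Consider the box centered at $X$ with half-width $t\theta$ in the first coordinate and $2\sqrt A\,\theta$ in the others. By (4.3), it contains a sample point with probability at most

$$N\,\frac{2t\theta\,(4\sqrt A\,\theta)^{k-1}}{2n\theta}\le\frac14 .$$

Hence $|w(X)-w(X')|>t\theta$ with probability at least $1/2$. Since $w(X)$ and $w(X')$ have the same law,

$$\mathbb E\big[w(X)(w(X)-w(X'))\big]=\tfrac12\mathbb E\,(w(X)-w(X'))^2\ge t^2\theta^2/4 .$$

The midpoints $\bar X,\bar X'$ are equal or at least $b\ge4\theta$ apart, so $|\bar X-\bar X'|\le4|X-X'|^2/b$. Thus $|\mathbb E[w(X)(\bar X-\bar X')]|\le4A\theta^2/B$.

Since $A$ and $1/t$ grow only like powers of $\log B$, we can fix $B=B(k)$ with $B>2\sqrt A+2$ and $4A/B\le\beta:=t^2/8$. Then $\theta\asymp N^{-1/k}$ and $\mathbb E[w(X)(X_1-X_1')]\ge\beta\theta^2$.

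Let $\gamma'$ be the law of $X-\beta w(X)e_1$. Expanding the square gives

$$\mathbb E\,\mathcal W_2^2(\gamma',\gamma^N)\le\mathbb E|X-\beta w(X)e_1-X'|^2\le\mathbb E\,\mathcal W_2^2(\gamma,\gamma^N)-\beta^2\theta^2. \tag{4.4}$$

*Step 3: Lipschitz generators.* Let $0<\zeta\le\beta$ be a small constant. Define maps $S_0,S',S_1$ that fix $z_2,\dots,z_k$ and have first coordinates

$$\bar z+\frac{2w(z)}B,\qquad\bar z+(1-\beta)\frac{2w(z)}B,\qquad\bar z+(1-\beta)\frac{2w(z)}B+\zeta\theta(2z_2-1),$$

respectively. Then $S_0\#\eta=\gamma$ and $S'\#\eta=\gamma'$, and all three maps take values in the slabs. Put

$$\chi(z)=1\wedge\frac{{\rm dist}(z_1,b\mathbb Z)}{\zeta b},\qquad T_i={\rm id}+\chi\,(S_i-{\rm id}),\quad i=0,1 .$$

We have $|S_i-{\rm id}|\le b$, and $\chi$ vanishes where $S_i$ jumps. So $T_i$ is a $C/\zeta$-Lipschitz map of the cube into itself. Since $\eta(\chi<1)=2\zeta$,

$$\|T_0-S_0\|_{L^2(\eta)}+\|T_1-S'\|_{L^2(\eta)}\le C\sqrt\zeta\,\theta .$$

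Generate $\mu^N$ and $\gamma^N$ from the same latent sample. The root mean squares of $\mathcal W_2(\mu_0,\mu^N)$ and $\mathcal W_2(\mu_1,\mu^N)$ then differ by at most $C\sqrt\zeta\,\theta$ from those of $\mathcal W_2(\gamma,\gamma^N)$ and $\mathcal W_2(\gamma',\gamma^N)$, respectively. The latter two are at most $\sqrt A\,\theta$. For small enough $\zeta=\zeta(k)$, (4.4) therefore implies that

$$G:=\mathcal W_2^2(\mu_0,\mu^N)-\mathcal W_2^2(\mu_1,\mu^N)$$

has mean at least $\beta^2\theta^2/2$. Changing one sample point changes $G$ by at most $2k/N$. McDiarmid's inequality gives $\mathbb P(G\le0)\le e^{-cN\theta^4}$, which is the first claim.

*Step 4: the posteriors.* Restricted to the slabs, $w$ is a 1-Lipschitz function of $u_1$. Extend it to a 1-Lipschitz function $\widetilde w(u_1)$ with $|\widetilde w|\le\theta$. Let $F=\kappa\widetilde w$ with $\kappa=1\wedge\sigma/\theta$, so that $|F|\le\sigma$.

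Under $\mu_0$, the coordinate $u_2$ is uniform and independent of $u_1$. So the posterior mean of $u_2-\frac12$ is zero.

Fix $y\in[2\sigma,3\sigma]$. By (4.1), the derivative of $z_2\mapsto q_y(T_1z)$ is at least $c_1\kappa\zeta\theta/\sigma^2$ where $\chi=1$. Elsewhere it is at most $C_1\kappa\zeta\theta/\sigma^2$ in absolute value. Here $c_1$ and $C_1$ are absolute constants. For small enough $\zeta$,

$$\mu_1\big((u_2-\tfrac12)q_y\big)\ge\frac{\kappa\zeta\theta}{12\sigma^2}\big(c_1(1-2\zeta)-2C_1\zeta\big)\ge\frac{c\kappa\theta}{\sigma^2}.$$

Also $\mu_0(q_y)/\mu_1(q_y)\ge c$ by (4.1). Integrating over $y\in[2\sigma,3\sigma]$ gives $\mathcal E_{F,\sigma}(\mu_0,\mu_1)\ge c\kappa\theta/\sigma=c(1\wedge\theta/\sigma)$. ∎

## 5. Conclusion

Bayes' rule treats the two errors of a generative prior differently. In the worst case it multiplies the approximation error by $1/\sigma$. It multiplies the sampling error by the same factor under minimum $\mathcal W_2$ training, but a loss built from the observation model reduces the sampling error to the minimax level $r_{\rm aw}$. For $m<k$ and unrestricted classes, this lowers the sample size needed for consistency from $N\gg\sigma^{-k}$ to $N\gg\sigma^{-m}$, up to logarithms when $m=k-2$.

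Three questions remain open. (i) The rule (3.1) searches a net and is not computationally efficient; we do not know whether tractable discriminators of the form (2.1) attain the same rates. (ii) A logarithmic gap remains when $m=k-2$. (iii) For unbounded priors, our sharp averaged bounds use the truncated cost, while the full $\mathcal W_1$ distance is controlled only for fixed data.
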